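\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Converse to the Generalised Secant Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalised Secant Criterion of Pates concerns a cycle of scalar subsystems whose frequency responses lie in scaled copies of one disk. For every disk, the worst case is attained by subsystems that are proportional to one another, and the scaling indices matter only through their geometric mean. We determine which other irreducible interconnections behave in this way for all positive indices and all disks, complex centres included. Proportional subsystems are the worst case if and only if the interconnection matrix is, up to a diagonal similarity and a scalar factor, Hermitian or a ring of parallel branches. The only means that can replace the geometric mean are geometric means of weighted arithmetic means, and one further family that comes from skew-symmetric matrices of rank two. For the disk of the classical Secant Criterion alone, we obtain an exact criterion for layered loops with positive couplings, under a sharp bound on the cross-ratios of the couplings.
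\end{abstract}

\subsection*{Notation}

A \emph{disk} is a set $\{z\in\C:|z-z_0|\le r\}$ with $z_0\in\C$ and $0\le r<\infty$. We write $\im$ for the imaginary unit, $\one$ for the vector of ones, $\gamma>0$ for a vector with positive entries, and $\Gamma=\diag(\gamma)$. The spectral radius is $\rho$, and $\mu$ is the structured singular value for complex diagonal uncertainty. $\RH$ consists of the stable proper real rational functions. The graph of $A\in\C^{n\times n}$ has an edge $j\to i$ when $A_{ij}\ne0$. We call $A$ \emph{irreducible} if $A\neq0$ and this graph is strongly connected. The principal submatrix on a set of nodes $K$ is $A_K$. A polynomial is \emph{multiaffine} if it has degree at most one in each variable, and a bar over a polynomial or rational function conjugates its coefficients.

\section{Introduction}

The Secant Criterion \cite{TO78,Thr91,Son06,AS06} guarantees that a negative feedback cycle of $n$ output-strictly-passive subsystems with indices $\gamma_1,\ldots,\gamma_n$ is stable when
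\[
\sqrt[n]{\gamma_1\gamma_2\cdots\gamma_n}<\sec(\pi/n).
\]
Pates \cite{Pat23} showed that this is one of a family of exact criteria, which also contains the small gain theorem. One fixes a disk, and requires the $k$th transfer function to take its values in that disk scaled by $\gamma_k$. Two features are shared by the whole family.
\begin{enumerate}
\item Proportional subsystems are the worst case. Although the subsystems vary independently, it is enough to examine $G_k=\gamma_kG$. Robust stability is therefore decided by eigenvalues.
\item The indices act through a mean. The $n$ indices can be replaced by a single number, and this number does not depend on the disk.
\end{enumerate}
Both statements make sense for an arbitrary interconnection $u=Ay$. For which $A$ are they true, and which means can occur? Normality of the interconnection matrix is a well known sufficient condition for an eigenvalue test \cite{KJF09}, and the proof in \cite{Pat23} works by finding a diagonal similarity that makes the scaled cycle normal. We are not aware of any result in the opposite direction.

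We answer both questions for irreducible $A$ and scalar subsystems, when the features are required for all positive indices and all disks. The disks may have complex centres, as happens when uncertainty is described around a nominal frequency response. The first feature holds only for Hermitian networks and for rings whose stages are parallel connections, up to scaling. In particular the normality argument of \cite{Pat23} applies whenever its conclusion is true. The second feature holds only for rings and for skew-symmetric matrices of rank two. We then interpret the first result for real rational systems, and show that more networks qualify if only the disk of the classical Secant Criterion is of interest.

\section{Results}

The classification is stated as Theorem~\ref{thm:main} in Section~\ref{sec:main}, and its difficult implication is proved in Section~\ref{sec:proof}. The possible means are found in Section~\ref{sec:means}. Section~\ref{sec:dyn} passes from matrices to transfer functions, and Section~\ref{sec:secant} treats the secant disk. An example and a comparison with earlier work follow in Sections~\ref{sec:ex} and~\ref{sec:lit}.

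\subsection{A classification of interconnection matrices}\label{sec:main}

Given $A\in\C^{n\times n}$, define the multiaffine polynomial
\[
p_A(x)=\det\bigl(I-\diag(x)A\bigr).
\]
We say that $(A,\gamma)$ is \emph{robust over} a disk $\D$ if $p_A(\gamma_1z_1,\ldots,\gamma_nz_n)\ne0$ for all $z_1,\ldots,z_n\in\D$.

For a multiaffine $p$ with $p(0)=1$ and a vector $\gamma>0$, the zeros of $z\mapsto p(z\gamma)$ will be called the \emph{critical gains}. For $p=p_A$ they are the reciprocals of the nonzero eigenvalues of $\Gamma A$. We say that $p$ has the \emph{coincidence property} if, for every $\gamma>0$ and every disk $\D$ that contains no critical gain, $p(\gamma_1z_1,\ldots,\gamma_nz_n)$ has no zero in $\D^n$. This is the first feature from the introduction.

Two classes of matrices will appear. We say that $A$ is of \emph{Hermitian type} if it is diagonally similar to a complex multiple of a Hermitian matrix. Equivalently, $DA$ is a complex multiple of a Hermitian matrix for some positive diagonal $D$. We say that $A$ is a \emph{ring with $m$ stages} if the nodes can be partitioned into nonempty sets $V_a$, $a\in\mathbb{Z}/m\mathbb{Z}$, so that $A$ is diagonally similar to $cC$, where $c\ne0$, $w>0$ and
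\begin{equation}\label{eq:ring}
C_{ij}=\begin{cases}w_j&\text{if $j\in V_a$ and $i\in V_{a+1}$ for some $a$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
The subsystems in one stage share an input, and a weighted sum of their outputs drives the next stage. The cycle is the case of one node per stage.

\begin{theorem}\label{thm:main}
For an irreducible $A\in\C^{n\times n}$, the following are equivalent.
\begin{enumerate}[(i)]
\item $p_A$ has the coincidence property.
\item $A$ is of Hermitian type, or is a ring with at least three stages.
\item For every $\gamma>0$, $\Gamma A$ is diagonally similar to a normal matrix.
\item $\mu(g(\Gamma A))=\rho(g(\Gamma A))$ for every $\gamma>0$ and every complex M\"obius transform $g$ whose pole is not an eigenvalue of $\Gamma A$.
\end{enumerate}
\end{theorem}

\begin{proof}
(ii)$\implies$(iii): If $H$ is Hermitian, $\Gamma H$ is diagonally similar to the Hermitian matrix $\Gamma^{1/2}H\Gamma^{1/2}$. For \eqref{eq:ring}, put $s_a=\sum_{j\in V_a}w_j\gamma_j$, and let $v_a$ be the unit vector supported on $V_a$ with entries $(w_j\gamma_j/s_a)^{1/2}$. Conjugating $\Gamma C$ by $\diag((w_j/\gamma_j)^{1/2})$ gives $\sum_a(s_as_{a+1})^{1/2}v_{a+1}v_a^{\mathsf T}$. A further diagonal similarity, constant on each stage, makes the $m$ coefficients equal. The result is normal because the $v_a$ are orthonormal.

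(iii)$\implies$(iv): We have $\rho(Z)\le\mu(Z)\le\|EZE^{-1}\|$ for every invertible diagonal $E$ \cite{PD93}. As in \cite{Pat23}, the two bounds agree for $Z=g(\Gamma A)$ when $E\Gamma AE^{-1}$ is normal.

(iv)$\implies$(i): Suppose that the disk with centre $z_0$ and radius $r>0$ contains no critical gain (radius zero is trivial). Then $g(\lambda)=r\lambda/(1-z_0\lambda)$ satisfies $\rho(g(\Gamma A))<1$. Hence $\mu(g(\Gamma A))<1$, and
\[
I-(z_0I+r\Delta)\Gamma A=\bigl(I-\Delta g(\Gamma A)\bigr)(I-z_0\Gamma A)
\]
is invertible for every diagonal $\Delta$ with $\|\Delta\|\le1$.

The implication (i)$\implies$(ii) is proved in the next subsection.
\end{proof}

\begin{remark}
If $A$ is reducible, $p_A$ is the product of the polynomials of its irreducible diagonal blocks. By Lemma~\ref{lem:limits}(a) below, it has the coincidence property if and only if each of these blocks satisfies (ii).
\end{remark}

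\subsection{Necessity in Theorem~\ref{thm:main}}\label{sec:proof}

Small disks will show that the critical gains stay on fixed lines as the indices vary. Large disks will show that the network can be built up one node at a time. The proof is then an induction, in which one configuration of four nodes needs a separate argument. We often use Hurwitz's theorem: a locally uniform limit of zero-free holomorphic functions on a domain in $\C^n$ is zero-free or identically zero.

\subsubsection{Consequences of the coincidence property}

\begin{lemma}\label{lem:limits}
Let $p$ have the coincidence property.
\begin{enumerate}[(a)]
\item So does $p(c\gamma_1x_1,\ldots,c\gamma_nx_n)$, for $c\ne0$ and $\gamma_k\ge0$. In particular the property passes from $p_A$ to $p_{A_K}$.
\item The homogeneous part of $p$ of highest degree has no zero with $\Real x_k>0$ for all $k$.
\item If $z_0$ is a simple critical gain for $\gamma$, then the numbers
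\[
\pi_k=\frac{\gamma_k\,\partial_kp(z_0\gamma)}{\sum_j\gamma_j\,\partial_jp(z_0\gamma)}
\]
lie in $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a multiaffine $q$ \emph{tight} if it has no zero in $\D^n$ whenever $q(z\one)$ has no zero in the disk $\D$. The same implication then holds for open disks and open half-planes, since these are increasing unions of disks. Tightness is preserved by nonzero constant factors, and by applying one invertible affine map to all the variables. It is also preserved by limits $q_j\to q$. Indeed, if $q(z\one)$ has no zero in $\D$, then for large $j$ the polynomials $q_j(z\one)$ have none in a fixed slightly larger disk, and Hurwitz's theorem applies. The coincidence property says that $p(\gamma_1z_1,\ldots,\gamma_nz_n)$ is tight for all $\gamma>0$, so (a) follows.

For (b), let $p_d$ be the part of highest degree and choose $\gamma>0$ with $p_d(\gamma)\neq0$. Then $p_d(\Gamma z)=\lim_{t\to\infty}t^{-d}p(t\Gamma z)$ is tight, and its diagonal restriction vanishes at most at the origin.

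For (c), letting $\epsilon\to0$ in $\epsilon^{-1}p(z_0\gamma+\epsilon\Gamma z)$ shows that $\sum_j\pi_jz_j$ is tight. This form vanishes when $z_k=\pi_k-1$ and $z_j=\pi_k$ for $j\ne k$. Every disk containing these two numbers therefore contains $0$, so $0$ lies on the segment between them.
\end{proof}

Write $p=p_A$, $X=\diag(x)$ and $T=A(I-XA)^{-1}$. Differentiation gives
\begin{equation}\label{eq:T}
\partial_i\log p=-T_{ii},\qquad\partial_kT_{ij}=T_{ik}T_{kj}.
\end{equation}
A statement holds for \emph{generic} $\gamma$ if it holds for all $\gamma>0$ outside the zero set of some nonzero polynomial.

\begin{lemma}\label{lem:generic}
Let $A$ be irreducible.
\begin{enumerate}[(a)]
\item No entry of $T$ is identically zero, and $p$ is an irreducible polynomial that depends on every variable.
\item For generic $\gamma$ there are $\deg p$ critical gains, all simple. If $q$ is a polynomial not divisible by $p$, then for generic $\gamma$ no critical gain is a zero of $q(z\gamma)$.
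\end{enumerate}
\end{lemma}

\begin{proof}
(a) In $T=A+AXA+\cdots$, the terms of lowest degree in $T_{ij}$ come from the shortest walks of positive length from $j$ to $i$. The interior nodes of such a walk are ordered by their distance from $j$. Different shortest walks thus give different monomials, and $T_{ij}\not\equiv0$. By \eqref{eq:T}, neither $\partial_i\log p$ nor $\partial_i\partial_j\log p=-T_{ij}T_{ji}$ vanishes identically. Factors of a multiaffine polynomial involve disjoint sets of variables, so $p$ is irreducible.

(b) The set $\{p=q=0\}$ has dimension at most $n-2$ and omits the origin. The lines through the origin that meet it therefore lie in a hypersurface, which proves the second claim. For the first, take $q=\sum_kx_k\partial_kp$. This has the same degree as $p$ and vanishes at $0$, so it is not divisible by $p$, and $q(z\gamma)=z\frac{d}{dz}p(z\gamma)$. Finally, $p(z\gamma)$ has degree $\deg p$ for generic $\gamma$.
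\end{proof}

\begin{lemma}\label{lem:lines}
Let $A$ be irreducible, and let $p=p_A$ have the coincidence property.
\begin{enumerate}[(a)]
\item If $z$ is a critical gain for some $\gamma>0$, then $x\mapsto p(zx)$ has real coefficients. Hence if $p$ has monomials of positive degrees $d$ and $d'$, then $(z/z')^{\gcd(d,d')}$ is real for any two critical gains $z,z'$.
\item If for some $\gamma>0$ the critical gains form a nonempty subset of a line through the origin, then $A$ is of Hermitian type. In particular this is so if $p$ has a linear term, or monomials of coprime positive degrees.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By continuity we may take $\gamma$ generic. The critical gain is then locally a smooth function $z(\gamma)$, and
\[
d\log z=-\textstyle\sum_k\pi_k\,d\log\gamma_k.
\]
This is real by Lemma~\ref{lem:limits}(c), so $c=z/|z|$ is locally constant. For an open set of $\gamma$, the real vector $|z(\gamma)|\gamma$ is thus a common zero of $p_{cA}$ and $\overline{p_{cA}}$. By Lemma~\ref{lem:generic}(b) the first polynomial divides the second. They have the same degree and constant term, so they are equal.

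(b) Multiply $A$ by a scalar so that the line is $\R$. Then $p$ is real by (a), and by the coincidence property it has no zero with all $\Imag x_k>0$. The matrix $F=pT=A\operatorname{adj}(I-XA)$ has multiaffine entries. Let $i\ne j$, and fix real values for the other variables, so that $p=a+bx_i+cx_j+dx_ix_j$. By \eqref{eq:T},
\[
F_{ij}F_{ji}=\partial_ip\,\partial_jp-p\,\partial_i\partial_jp=bc-ad.
\]
If this were negative, $x_j=-(a+bx_i)/(c+dx_i)$ would map the upper half-plane to itself, contrary to Hurwitz's theorem. Hence $F_{ij}F_{ji}\ge0$ on $\R^n$.

If the product of two nonzero complex affine functions of a real variable is nonnegative, then one is a positive multiple of the conjugate of the other. Applying this in each variable shows that $F_{ji}/\overline{F_{ij}}$ is a positive constant $\kappa_{ij}$. This also holds for $i=j$, with $\kappa_{ii}=1$. Differentiating $T_{ji}=\kappa_{ij}\overline{T_{ij}}$ with respect to $x_k$ gives $\kappa_{ij}=\kappa_{ik}\kappa_{kj}$, so $\kappa_{ij}=d_i/d_j$ for some $d_1,\ldots,d_n>0$. Setting $x=0$ gives $d_jA_{ji}=d_i\overline{A_{ij}}$, as required. The last claim follows from (a) and Lemma~\ref{lem:generic}(b).
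\end{proof}

\begin{lemma}\label{lem:ear}
Let $A$ be irreducible, and let $p_A$ have the coincidence property. If $K$ is a proper subset of the nodes and $A_K$ is irreducible, then $A_{K\cup\{v\}}$ is irreducible for some $v\notin K$.
\end{lemma}

\begin{proof}
Take a shortest path $k_1\to\cdots\to k_l$ outside $K$ such that $k_1$ has an edge from $K$ and $k_l$ has an edge to $K$. Let $P$ be its set of nodes, and suppose that $l\ge2$. By Lemma~\ref{lem:limits}(a) we may discard the nodes outside $K\cup P$. By minimality, edges from $K$ enter $P$ only at $k_1$, edges to $K$ leave $P$ only from $k_l$, and there is no edge $k_i\to k_j$ with $j>i+1$. Taking a Schur complement therefore changes $A_K$ by a term of rank one, and
\[
\frac{p_A(x)}{p_{A_P}(x_P)}=p_{A_K}(x_K)-\eta(x_P)\,q(x_K),\qquad\eta=\bigl[(I-X_PA_P)^{-1}X_P\bigr]_{k_lk_1},
\]
for a polynomial $q$. The function $t\mapsto\eta(t\one)$ has a zero of order exactly $l$ at the origin. Also $p_{A_K}$ does not divide $q$, since otherwise it would be a proper factor of $p_A$.

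Fix generic indices $\gamma$ on $K$ as in Lemma~\ref{lem:generic}(b), and multiply $A$ by a scalar so that $1$ is a critical gain of largest modulus for $A_K$. The solution near $z=1$ of $p_A(z\gamma,t\one)=0$ is
\[
\psi(t)=1-\kappa t^l+O(t^{l+1}),\qquad\kappa\ne0.
\]
Give every node of $P$ the index $\epsilon$. For small $\epsilon$, exactly one critical gain of $A$ is near $1$, namely
\[
z_\epsilon=\psi(\epsilon z_\epsilon)=1-\kappa\epsilon^l+O(\epsilon^{l+1}).
\]
Since $l\ge2$, there is a $u$ of large modulus with $\Real u>1$ and $\Real(\kappa(1-u^l))>0$. Choose an open disk $\E=\{z:|z-1-R|<R\}$ that contains $u$. Its closure contains no critical gain of $A_K$ except $1$. For small $\epsilon$, the open disk $z_\epsilon\E$ therefore contains no critical gain of $A$. However it contains both $u$ and
\[
\psi(\epsilon u)=z_\epsilon\bigl(1+\kappa(1-u^l)\epsilon^l+O(\epsilon^{l+1})\bigr).
\]
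Taking $z_k=\psi(\epsilon u)$ on $K$ and $z_k=u$ on $P$ contradicts the coincidence property.
\end{proof}

\begin{lemma}\label{lem:four}
If $e>0$, and the numbers $c_{ij}\ge0$ are not all zero, then
\begin{equation}\label{eq:four}
p(x,y)=1-\sum_{i,j=1}^2c_{ij}x_iy_j-e\,x_1x_2y_1y_2
\end{equation}
does not have the coincidence property.
\end{lemma}

\begin{proof}
Suppose that it does. Denote the row sums, column sums, total sum and determinant of $(c_{ij})$ by $a_i$, $b_j$, $\sigma$ and $\delta$. The roots of $1-\sigma t-et^2$ are $r^2$ and $-R^2$, where $0<r<R$. The critical gains for $\gamma=\one$ are thus $\pm r$ and $\pm\im R$. The open disk $\E$ with diameter $[-\im r^2/R,\im R]$ has three of them on its boundary and the fourth outside, so $p$ has no zero in $\E^4$. Since $p(x,y)=p(x/(\im R),\im Ry)$, it has no zero in $\E_1^2\times\E_2^2$, where $\E_1$ and $\E_2$ are the open disks with diameters $[-r^2/R^2,1]$ and $[-R^2,r^2]$.

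The equation $p(\one,y)=0$ reads
\[
y_2=\frac{1-b_1y_1}{b_2+ey_1}.
\]
This real M\"obius transform fixes $r^2$ and $-R^2$, and so preserves the circle $\partial\E_2$. We obtain a curve of points $y\in(\partial\E_2)^2$ with $p(\one,y)=0$. For each of them, $p(\cdot,y)$ has no zero in $\E_1^2$ by Hurwitz's theorem. By the same theorem, its linearisation at $x=\one$ is either identically zero or zero-free on a product of two open left half-planes. The two coefficients of the linearisation are therefore linearly dependent over $\R$. They equal $L_2-1$ and $L_1-1$, where $L_i=c_{i1}y_1+c_{i2}y_2$. Hence
\begin{equation}\label{eq:align}
\Imag\bigl((1-L_1)\overline{(1-L_2)}\bigr)=0
\end{equation}
along the curve.

Put $t=r^2$. At $y=(t,t)$ the curve has the nonzero tangent vector $\im(1-b_1t,\,b_2t-1)$. Differentiating \eqref{eq:align} there gives
\[
m_1(1-a_2t)-m_2(1-a_1t)=0,\qquad m_i=c_{i1}(1-b_1t)-c_{i2}(1-b_2t).
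\]
The left side expands to $(c_{11}-c_{12}-c_{21}+c_{22})(1-\sigma t)+\sigma\delta t^2$. Since $1-\sigma t=et^2$, we find that
\[
(c_{11}+c_{22})(\delta+e)+(c_{12}+c_{21})(\delta-e)=0.
\]
By Lemma~\ref{lem:limits}(a) the same reasoning applies after scaling $x_1$ by $\alpha>0$ and $y_1$ by $\beta>0$. Therefore
\[
(\alpha\beta c_{11}+c_{22})(\delta+e)+(\alpha c_{12}+\beta c_{21})(\delta-e)=0
\]
identically in $\alpha$ and $\beta$. If $c_{11}$ or $c_{22}$ is positive then $\delta=-e<0$, so $c_{12}>0$, and so $\delta=e$. This is impossible. The case in which $c_{12}$ or $c_{21}$ is positive is symmetric.
\end{proof}

\subsubsection{The induction}

\begin{proof}[Proof of (i)$\implies$(ii) in Theorem~\ref{thm:main}]
We use induction on $n$. Both conditions are unaffected by diagonal similarities and nonzero scalar factors. If $A$ has a nonzero diagonal entry, then $p=p_A$ has a linear term and Lemma~\ref{lem:lines}(b) applies. This covers $n=1$. So let the shortest cycle in the graph have length $\ell\ge2$. Such a cycle has no chords. If it contains every node, then $A$ is a weighted cycle and (ii) holds. Otherwise, starting from this cycle and applying Lemma~\ref{lem:ear} repeatedly, we find a set $K$ that contains it, omits exactly one node $v$, and has $A_K$ irreducible. By induction, $A_K$ is of Hermitian type if $\ell=2$, and a ring with $\ell$ stages if $\ell\ge3$.

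\medskip
\noindent\emph{The case $\ell=2$.} Normalise so that $A_K$ is Hermitian. Then $p$ has a negative quadratic coefficient, and Lemma~\ref{lem:lines}(a) shows that
\begin{equation}\label{eq:squares}
\lambda^2\in\R\quad\text{for every eigenvalue $\lambda$ of $\Gamma A$ and every $\gamma>0$.}
\end{equation}
If $p$ has a monomial of odd degree we are done by Lemma~\ref{lem:lines}(b). So assume that $p$ is even, in which case it is real by \eqref{eq:squares} and Lemma~\ref{lem:lines}(a). If $n=3$, the critical gains for generic $\gamma$ are a pair $\pm z$, and Lemma~\ref{lem:lines}(b) applies again. Assume that $n\ge4$.

Regard the graph on $K$ as undirected. Suppose that $L$ is a connected proper subset of $K$ with at least two nodes, containing an in-neighbour and an out-neighbour of $v$. By induction $DA_{L\cup\{v\}}$ is $c$ times a Hermitian matrix, for some $c$ and some positive diagonal $D$. Each edge $ij$ of $L$ gives $D_{ii}/D_{jj}=c/\bar c$, so $c$ is real and $D$ is constant on $L$. Hence for some $d>0$,
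\begin{equation}\label{eq:star}
A_{kv}=d\,\overline{A_{vk}}\quad\text{for all }k\in L.
\end{equation}
If \eqref{eq:star} holds on all of $K$ with a single $d$, then $A$ is of Hermitian type.

Suppose first that $v$ has a neighbour $k$ such that $K$ is not a path with $k$ as an end. For $j\in K$, let $L$ be a shortest path from $k$ to $j$, or any edge at $k$ if $j=k$. This is a proper subset of $K$. Taking $j$ to be a neighbour of $v$ in the direction opposite to that of $k$, we see from \eqref{eq:star} that $k$ is both an in-neighbour and an out-neighbour. We may then take any $j$, and $d=A_{kv}/\overline{A_{vk}}$ does not depend on the choice. So $A$ is of Hermitian type.

Otherwise $K$ is a path, and only its ends can be neighbours of $v$. If just one end is a neighbour, apply \eqref{eq:star} to the edge at that end. If both are, we can number the nodes cyclically so that the only entries that may be nonzero are
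\[
a_k=A_{k+1,k}\ne0\quad\text{and}\quad b_k=A_{k,k+1}.
\]
Here $a_kb_k\ge0$ for all $k$. For a nonzero product at $v$ this follows from \eqref{eq:star}, applied to the adjacent edge of $K$. If $\prod|a_k|=\prod|b_k|$, then $DA$ is Hermitian for $D_{k+1,k+1}/D_{kk}=|b_k/a_k|$. Suppose that the two products differ. There are three possibilities.
\begin{itemize}
\item $n$ is odd. Then $\det A=\prod a_k+\prod b_k\ne0$, which is impossible since $p$ is even.
\item $n=4$. Then $p$ has the form \eqref{eq:four} with $e$ real, and $e\le0$ by Lemma~\ref{lem:four}. So $p(z\one)$ has no imaginary zeros. By \eqref{eq:squares} its zeros are real, and Lemma~\ref{lem:lines}(b) applies.
\item $n\ge6$ is even. Positive row and column scalings preserve \eqref{eq:squares} and the ratio $\prod|b_k/a_k|$. First arrange that all $|a_k|=1$. The scalings that retain this multiply $b_k$ by $s_{k+1}/s_{k-1}$, for arbitrary $s>0$. We can thus make $|b_k|$ equal to a constant $\beta_1$ for odd $k$ and a constant $\beta_2$ for even $k$, with $\beta_1\beta_2\ne1$. If some $b_k$ vanishes, the constant for its parity is zero and is reached in a limit, which also preserves \eqref{eq:squares}. A diagonal unitary similarity now makes every $a_k$ equal to $e^{\im\theta}$. For $\omega^n=1$ and $u=\omega e^{\im\theta}$, the vectors whose entries are $\omega^{-k}$ times a sequence of period two give eigenvalues with
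\[
\lambda^2=(u+\beta_1\bar u)(u+\beta_2\bar u),\qquad\Imag\lambda^2=(1-\beta_1\beta_2)\Imag u^2.
\]
Since $u^2$ takes $n/2\ge3$ values on the unit circle, this contradicts \eqref{eq:squares}.
\end{itemize}

\noindent\emph{The case $\ell\ge3$.} Normalise so that $A_K=C$ as in \eqref{eq:ring}. There are no cycles of length one or two, so no irreducible principal submatrix of $A$ is of Hermitian type. For a path $i\to v\to j$ with $i\in V_a$ and $j\in V_{a+h}$, call $h\in\{0,\ldots,\ell-1\}$ its \emph{jump}. Any cycle through this path has length congruent to $2-h$ modulo $\ell$. If $h\ge1$ there is one of length $\ell+2-h$, so $h\le2$. We show that every jump equals $2$. We use the fact that a set of fewer than $2\ell$ nodes cannot carry two disjoint cycles, so that its principal minor is, up to sign, the sum of the weights of its Hamiltonian cycles.

Suppose that $i\to v\to j$ has jump $1$. Let $L$ consist of one node from each stage, including $i$ and $j$, and label its nodes by their stages. A Hamiltonian cycle of $L\cup\{v\}$ is determined by a path $i'\to v\to i'+1$. If $i'\neq i$, the paths $i\to v\to i'+1$ and $i'\to v\to i+1$ have jumps $1\pm(i'-i)$ modulo $\ell$. Neither is $1$, and neither is $0$ since there are no cycles of length two. Both are therefore $2$, which forces $\ell$ to divide $2$. So the Hamiltonian cycle is unique. The polynomial of $L\cup\{v\}$ then has monomials of degrees $\ell$ and $\ell+1$, contrary to Lemma~\ref{lem:lines}(b).

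Suppose next that $i\to v\to j$ has jump $0$, say with $i,j\in V_0$. Then $i\ne j$. Let $L$ consist of $i$, $j$ and one node from every other stage. A Hamiltonian cycle of $L\cup\{v\}$ has length $\ell+2$, so it uses a jump $0$. This must be $i\to v\to j$, and so there is exactly one such cycle. Every other cycle has length $\ell$. The polynomial of $L\cup\{v\}$ is therefore
\[
1+q(x)+c\textstyle\prod_kx_k,
\]
where $c\ne0$ and $q\neq0$ is homogeneous of degree $\ell$. By Lemma~\ref{lem:lines}, $\ell$ is even, and $(z/z')^2$ is real for any two of its critical gains. Pairing with $j$ shows that all in-neighbours of $v$ lie in $V_0\cup V_{-2}$. A cycle of length $\ell$ can therefore miss only $V_1$ or $V_{-1}$. As $\ell\ge4$, every such cycle contains the node of $L$ in $V_2$. Give this node the index $\epsilon^{\ell+1}$, and all other nodes the index $1/\epsilon$. As $\epsilon\to0$, the critical gains tend to the roots of $1+cz^{\ell+2}$. This is a contradiction, because $\exp(4\pi\im/(\ell+2))$ is not real.

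All jumps thus equal $2$. We may number the stages so that the in-neighbours of $v$ lie in $V_{-1}$ and its out-neighbours in $V_1$. Put
\[
M_a=\sum_{j\in V_a}w_jx_j,\qquad N_{-1}=\sum_{j\in V_{-1}}A_{vj}x_j,\qquad N_1=\sum_{j\in V_1}w_jA_{jv}x_j.
\]
With $v$ placed alongside $V_0$, the matrix $A$ is block cyclic, and its block from $V_1$ to $V_2$ has rank one. Hence
\[
p=1-(M_{-1}M_0M_1+x_vN_{-1}N_1)\prod_{a\ne0,\pm1}M_a.
\]
By Lemma~\ref{lem:limits}(b), when all variables have positive real part,
\[
\frac{N_{-1}N_1}{M_{-1}M_1}\ne-\frac{M_0}{x_v}.
\]
The two sides involve disjoint sets of variables, and the right side takes every value outside $[0,\infty)$. By the open mapping theorem the left side is a constant $w_v\geq0$, and $w_v\neq0$ because $N_{\pm1}\ne0$. So for some $\alpha\ne0$ we have $A_{vj}=\alpha w_j$ on $V_{-1}$ and $A_{jv}=w_v/\alpha$ on $V_1$. Rescaling the coordinate $v$ puts $A$ in the form \eqref{eq:ring}, with $v$ added to $V_0$.
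\end{proof}

\subsection{The means that can occur}\label{sec:means}

We turn to the second feature from the introduction. Say that $A$ \emph{admits the mean} $\bar\gamma$, a positive function of $\gamma>0$, if for every $\gamma>0$ and every disk $\D$, the pair $(A,\gamma)$ is robust over $\D$ exactly when $(A,\bar\gamma\one)$ is. No regularity of this function is assumed.

\begin{theorem}\label{thm:means}
An irreducible $A\in\C^{n\times n}$ admits a mean if and only if one of the following holds.
\begin{enumerate}[(a)]
\item $A$ is a ring with $m\ge1$ stages. The mean is then
\[
\bar\gamma=\prod_{a}\left(\frac{\sum_{j\in V_a}w_j\gamma_j}{\sum_{j\in V_a}w_j}\right)^{1/m}.
\]
\item $A$ is diagonally similar to a complex multiple of a real skew-symmetric matrix $\Omega$ of rank two. The mean is then
\[
\bar\gamma=\left(\frac{\sum_{i<j}\Omega_{ij}^2\gamma_i\gamma_j}{\sum_{i<j}\Omega_{ij}^2}\right)^{1/2}.
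\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p_j$ be the homogeneous part of $p=p_A$ of degree $j$. In both cases $p=1+p_m$ and $p_m(\gamma)=\bar\gamma^mp_m(\one)$, where $m=2$ in (b). So $\gamma$ and $\bar\gamma\one$ have the same critical gains. Rings with one or two stages and the matrices in (b) are of Hermitian type, and sufficiency follows from Theorem~\ref{thm:main}.

Conversely, let $A$ admit a mean. Disks of radius zero show that $\gamma$ and $\bar\gamma\one$ have the same set of critical gains. The size of this set is therefore independent of $\gamma$, and equals $\deg p$ by Lemma~\ref{lem:generic}(b). It follows that $p(z\gamma)=p(z\bar\gamma\one)$ for all $z$, that is,
\begin{equation}\label{eq:parts}
p_j(\gamma)=\bar\gamma^jp_j(\one)\quad\text{for all }j.
\end{equation}
If $p_j$ and $p_k$ were nonzero with $0<j<k$, then $p_j^k$ would be a constant multiple of $p_k^j$. This is impossible, as multiaffine polynomials have no repeated factors. So $p=1+p_m$ for some $m$, and \eqref{eq:parts} determines the mean.

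Next we show that $p$ has the coincidence property. Let $\D$ contain no critical gain for $\gamma$, and let $\prod_{k\in J}x_k$ be a monomial of $p_m$. Take the vector with entries $1$ on $J$ and $\epsilon$ elsewhere, and let $\gamma^\epsilon$ be its positive multiple with the same mean as $\gamma$. As $\epsilon\to0$,
\[
p(\gamma^\epsilon_1z_1,\ldots,\gamma^\epsilon_nz_n)\to1+p_m(\gamma)\prod_{k\in J}z_k.
\]
The limit is the polynomial of a weighted cycle with the same critical gains, so by Theorem~\ref{thm:main} it has no zero in the compact set $\D^n$. Hence $(A,\gamma^\epsilon)$ is robust over $\D$ for small $\epsilon$, and therefore so is $(A,\gamma)$.

By Theorem~\ref{thm:main}, it remains to consider Hermitian $A$. Then $\det(I-zA)=1+p_m(\one)z^m$ has only real zeros, so $m\le2$, and $A$ has rank $m$. If $m=1$, then $A=\pm ff^*$ where $f$ has no zero entry, and this is a ring with one stage. If $m=2$, then $A$ has zero diagonal, so $A=ff^*-gg^*$ with $|f_k|=|g_k|$ for all $k$. After a diagonal unitary similarity $g=\bar f$, and $A=2\im\Imag(ff^*)$ is as in (b).
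\end{proof}

For example, three subsystems coupled by a skew-symmetric matrix with off-diagonal entries $\pm1$ have the mean $\sqrt{(\gamma_1\gamma_2+\gamma_2\gamma_3+\gamma_3\gamma_1)/3}$.

\subsection{Stability criteria based on Theorem~\ref{thm:main}}\label{sec:dyn}

Now let $A$ be real, and connect the subsystems
\begin{equation}\label{eq:sub}
G_k=\gamma_k(G+WH_k),\qquad G,W,H_k\in\RH,\quad\|H_k\|_\infty<1,
\end{equation}
through $u=Ay+d$. The interconnection is stable when $(I-\diag(G_k)A)^{-1}$ has entries in $\RH$. Equivalently, $p_A(G_1(s),\ldots,G_n(s))\ne0$ throughout the closed right half-plane, including $s=\infty$. The next result shows that every failure of the coincidence property is visible in real systems.

\begin{theorem}\label{thm:dyn}
An irreducible $A\in\R^{n\times n}$ satisfies Theorem~\ref{thm:main}(ii) if and only if the following holds for all $\gamma>0$ and $G,W\in\RH$: if the interconnection is stable for all choices in \eqref{eq:sub} with $H_1=\cdots=H_n$, then it is stable for all choices in \eqref{eq:sub}.
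\end{theorem}

\begin{proof}
We use the standard fact that for real $\omega\ne0$ and $|\delta|<1$, some multiple $H\in\RH$ of an all-pass function has $H(\im\omega)=\delta$ and $\|H\|_\infty=|\delta|$ (see the proof of \cite[Lemma~1]{Pat23}).

Suppose that (ii) holds and that the interconnection is stable whenever the $H_k$ are equal. Let $z$ be a critical gain. Taking $H_k=0$ shows that $z-G$ has no zero in the extended closed right half-plane. The fact above gives $|W|\le|z-G|$ on the imaginary axis, and the maximum modulus principle extends this to the half-plane. For each $s$ there, the disk with centre $G(s)$ and radius $|W(s)|\max_k\|H_k\|_\infty$ thus contains no critical gain. Stability follows from Theorem~\ref{thm:main}.

Suppose that (ii) fails. Then there are $\gamma>0$, a disk with centre $z_0$ and radius $r$ that contains no critical gain, and points $z_k$ in the disk with $p_A(\gamma_1z_1,\ldots,\gamma_nz_n)=0$. After slightly enlarging and moving the disk, the $z_k$ are interior points and no critical gain has real part $\Real z_0$. Put $\zeta=(s-1)/(s+1)$, and
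\[
J_N(\zeta)=\sum_{k=0}^N\frac{(-1)^k\zeta^{2k+1}}{2k+1},\quad
G=\Real z_0+\frac{J_N(\zeta)}{|J_N(\im)|}\Imag z_0,\quad
W=r\left(\frac{1-\zeta^2}{2}\right)^{N'}.
\]
At $s=\im$ we have $\zeta=\im$, $G=z_0$ and $W=r$. On the unit circle $\Real J_N$ is a partial sum of the Fourier series of a square wave, so it is bounded on the unit disk uniformly in $N$. On the other hand $|J_N(\im)|\to\infty$. We can therefore fix $N$ so that $G$ avoids the critical gains for $|\zeta|\le1$. Since $A$ is real, the critical gains are closed under conjugation, so near $\zeta=\pm\im$ they are at distance greater than $r\ge|W|$ from $G$. Away from these two points $W\to0$ uniformly as $N'\to\infty$. For large $N'$ the interconnection is thus stable whenever the $H_k$ are equal. It is unstable when $H_k(\im)=(z_k-z_0)/r$.
\end{proof}

\subsection{Layered loops and the secant disk}\label{sec:secant}

The classical Secant Criterion uses only the disk
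\[
\D_{\mathrm{sec}}=\{z\in\C:|z|^2\le\Real z\}.
\]
For this one disk, the couplings between stages need not have rank one. For a matrix $P$ with positive entries, let
\[
\phi(P)=\max_{i,j,k,l}\frac{P_{ik}P_{jl}}{P_{il}P_{jk}},\qquad\tau(P)=\frac{\sqrt{\phi(P)}-1}{\sqrt{\phi(P)}+1}.
\]
These numbers are unchanged by transposition and by positive row and column scalings, and $\phi(P)=1$ exactly when $P$ has rank one. By the theorems of Birkhoff and Hopf \cite{Bir57,Hop63}, $\tau(PQ)\le\tau(P)\tau(Q)$, and if $P$ is square then every eigenvalue other than its Perron root has modulus at most $\tau(P)\rho(P)$.

\begin{theorem}\label{thm:sec}
Let $B$ be block cyclic with $m\ge3$ stages, with entrywise positive blocks $B_a$ from stage $a$ to stage $a+1$. Let $A$ be obtained from $B$ by changing the sign of $B_m$. If
\begin{equation}\label{eq:cot}
\phi(B_a)\le\cot^4\left(\frac{\pi}{2m}\right),\qquad a=1,\ldots,m,
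\end{equation}
then for every $\gamma>0$, the pair $(A,\gamma)$ is robust over $\D_{\mathrm{sec}}$ if and only if
\[
\rho(\Gamma B)<\sec(\pi/m).
\]
For each $m$, this is false if the constant in \eqref{eq:cot} is increased.
\end{theorem}

\begin{proof}
Let $\varrho=\rho(\Gamma B)$, let $x$ and $\xi$ be right and left Perron vectors of $\Gamma B$, and put $E=\diag((\xi_k/x_k)^{1/2})$. The matrix $Q=E\Gamma BE^{-1}/\varrho$ and its transpose both fix $f=Ex$. In terms of blocks,
\[
Q_af_a=f_{a+1},\qquad Q_a^{\mathsf T}f_{a+1}=f_a.
\]
So the $f_a$ have equal norms, and $Q_a$ maps $f_a^\perp$ into $f_{a+1}^\perp$. The positive matrix $Q_a^{\mathsf T}Q_a$ has Perron vector $f_a$ and Perron root $1$, and its other eigenvalues are at most $\tau(B_a)^2$. Condition \eqref{eq:cot} says that $\tau(B_a)\le\cos(\pi/m)$. Hence $Z=E\Gamma AE^{-1}$ is orthogonally similar to $\varrho(S\oplus N)$, where $\|N\|\le\cos(\pi/m)$ and $S$ is the $m\times m$ cyclic shift with one sign changed. Since $S$ is orthogonal and its eigenvalues are the $m$th roots of $-1$,
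\[
\Real y^*Zy\le\varrho\cos(\pi/m)\|y\|^2\quad\text{for all }y.
\]
If $y=\diag(z)Zy$ with all $z_k\in\D_{\mathrm{sec}}$, then $\Real y^*Zy\ge\|y\|^2$. So $\varrho<\sec(\pi/m)$ implies robustness. If $\varrho\ge\sec(\pi/m)$, the critical gain $e^{\im\pi/m}/\varrho$ lies in $\D_{\mathrm{sec}}$.

For sharpness, let $\cos(\pi/m)<t<1$, and take
\[
B_a=\frac12\begin{bmatrix}1+t&1-t\\1-t&1+t\end{bmatrix}\ \ (a<m),\qquad
B_m=\frac12\begin{bmatrix}1-t&1+t\\1+t&1-t\end{bmatrix}.
\]
Then $\tau(B_a)=t$ and $\rho(B)=1$. The vector equal to $(1,-1)$ on each stage is an eigenvector of $A$ with eigenvalue $t$. For $\gamma=\one/t$ we have $\rho(\Gamma B)<\sec(\pi/m)$, yet $1\in\D_{\mathrm{sec}}$ is a critical gain.
\end{proof}

\begin{remark}
For $m=3$ the constant in \eqref{eq:cot} is $9$, so it suffices that the entries of each block lie within a factor of three of one another. Theorem~\ref{thm:sec} shows that one cannot replace all disks by $\D_{\mathrm{sec}}$ in Theorem~\ref{thm:main}. We have not classified the matrices for which the eigenvalue test is exact for a single disk, for the disks with real centres only, or for a single vector of indices.
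\end{remark}

\subsection{Numerical example}\label{sec:ex}

By Theorem~\ref{thm:main}, adding one inner feedback path to a cycle of three subsystems destroys the coincidence property. The effect can be substantial. Let
\[
A=\begin{bmatrix}0&-1&-1\\1&0&0\\0&1&0\end{bmatrix},\qquad\gamma=(8,1,k),
\]
so that $p_A=1+x_1x_2+x_1x_2x_3$. The disk $\D_{\mathrm{sec}}$ contains no critical gain exactly when $\Gamma A-I$ is Hurwitz. Its characteristic polynomial is $s^3+3s^2+11s+9+8k$, so the condition is $k<3$. For these $k$, the network with $G_j=\gamma_jG$ is stable for every $G\in\RH$ with values in $\D_{\mathrm{sec}}$. However for $k=2$ the subsystems
\[
G_1=\frac{8}{s+1},\qquad G_2=\frac1{s+1},\qquad G_3=\frac{6}{s+3}
\]
take their values in $\gamma_j\D_{\mathrm{sec}}$, and give the closed-loop polynomial $(s+5)(s^2+15)$. The eigenvalue test therefore overestimates the admissible range of $k$ by at least $50\%$.

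\subsection{Connection to existing approaches}\label{sec:lit}

\begin{enumerate}
\item \emph{Secant criteria.} For the cycle, (iii) and the identity in (iv) of Theorem~\ref{thm:main} are established in \cite{Pat23}, where the M\"obius transforms are taken to be real. A scaling that equalises the gains around the cycle already appears in \cite{AS06}. Secant-type conditions for branched and cactus networks are given in \cite{AS07,Arc11}. Recently \cite{YCQ26} used scaled relative graphs to obtain exact robustness conditions for cycles and stability tests for cactus networks. These works start from a chosen topology, whereas Theorems~\ref{thm:main} and~\ref{thm:means} deduce the topology from the form of the criterion.

\item \emph{Eigenvalue tests.} Robust stability tests based on the eigenvalues of a normal interconnection matrix are developed in \cite{KJF09}; see also \cite{HIH19}. For the different problem of robust instability, \cite{HHI26} reduces cyclic and certain rank-deficient networks to a single representative subsystem. The sufficiency part of Theorem~\ref{thm:main} follows the usual normality argument. The new part is necessity, which is obtained from scalar perturbations alone, with no assumption that a diagonal scaling certificate exists.

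\item \emph{Coincidence theorems.} For the cycle, $p_A=1+x_1\cdots x_n$, and the coincidence property is an instance of the Grace--Walsh--Szeg\H{o} theorem on symmetric multiaffine polynomials. Br\"and\'en and Wagner \cite{BW09} proved a converse concerning the permutation groups that can replace the symmetric group in that theorem. Theorem~\ref{thm:main} instead classifies individual determinantal polynomials.

\item \emph{Stable polynomials.} Passing to the part of highest degree, as in Lemma~\ref{lem:limits}(b), is a standard device \cite{COSW04}. In Lemma~\ref{lem:lines}(b), the inequality $F_{ij}F_{ji}\ge0$ is the easy half of Br\"and\'en's characterisation of real stability \cite{Bra07}. The step from real stability to a Hermitian representation, by factoring these differences, is due to Al Ahmadieh and Vinzant \cite[Theorem~6.4]{AV22}. We included a proof of the form needed here.
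\end{enumerate}

\section{Conclusions}

Among irreducible interconnections of scalar subsystems, an eigenvalue test is exact for all disks and all positive indices only for matrices of Hermitian type and for rings of parallel branches. The indices can be collapsed into one mean only for rings and, up to scaling, skew-symmetric matrices of rank two. An exact eigenvalue criterion for any other irreducible network must restrict the disks or the indices. Theorem~\ref{thm:sec} gives one such criterion for layered loops, in which a Perron root takes the place of the geometric mean.

\begin{thebibliography}{99}

\bibitem{TO78} J.~J. Tyson and H.~G. Othmer, ``The dynamics of feedback control circuits in biochemical pathways,'' \emph{Progress in Theoretical Biology}, vol.~5, 1978.

\bibitem{Thr91} C.~D. Thron, ``The secant condition for instability in biochemical feedback control, I and II,'' \emph{Bulletin of Mathematical Biology}, vol.~53, 1991.

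\bibitem{Son06} E.~D. Sontag, ``Passivity gains and the `secant condition' for stability,'' \emph{Systems \& Control Letters}, vol.~55, 2006.

\bibitem{AS06} M.~Arcak and E.~D. Sontag, ``Diagonal stability of a class of cyclic systems and its connection with the secant criterion,'' \emph{Automatica}, vol.~42, 2006.

\bibitem{Pat23} R.~Pates, ``A generalisation of the Secant Criterion,'' arXiv:2305.02088, 2023.

\bibitem{KJF09} C.-Y. Kao, U.~J\"onsson, and H.~Fujioka, ``Characterization of robust stability of a class of interconnected systems,'' \emph{Automatica}, vol.~45, 2009.

\bibitem{PD93} A.~Packard and J.~Doyle, ``The complex structured singular value,'' \emph{Automatica}, vol.~29, 1993.

\bibitem{Bir57} G.~Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Transactions of the American Mathematical Society}, vol.~85, 1957.

\bibitem{Hop63} E.~Hopf, ``An inequality for positive linear integral operators,'' \emph{Journal of Mathematics and Mechanics}, vol.~12, 1963.

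\bibitem{AS07} M.~Arcak and E.~D. Sontag, ``A passivity-based stability criterion for a class of interconnected systems and applications to biochemical reaction networks,'' arXiv:0705.3188, 2007.

\bibitem{Arc11} M.~Arcak, ``Diagonal stability on cactus graphs and application to network stability analysis,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, 2011.

\bibitem{YCQ26} X.~Yang, W.~Chen, and L.~Qiu, ``The $\theta$-symmetric SRG with applications to stability of cactus dynamic networks,'' arXiv:2608.12591, 2026.

\bibitem{HIH19} S.~Hara, T.~Iwasaki, and Y.~Hori, ``Robust stability analysis for LTI systems with generalized frequency variables and its application to gene regulatory networks,'' \emph{Automatica}, vol.~105, 2019.

\bibitem{HHI26} S.~Hara, Y.~Hori, T.~Iwasaki, C.-Y. Kao, and S.~Z. Khong, ``Exact robust instability analysis for networked dynamical systems with biological application,'' arXiv:2608.18553, 2026.

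\bibitem{BW09} P.~Br\"and\'en and D.~G. Wagner, ``A converse to the Grace--Walsh--Szeg\H{o} theorem,'' arXiv:0809.3225, 2008.

\bibitem{COSW04} Y.-B. Choe, J.~G. Oxley, A.~D. Sokal, and D.~G. Wagner, ``Homogeneous multivariate polynomials with the half-plane property,'' \emph{Advances in Applied Mathematics}, vol.~32, 2004.

\bibitem{Bra07} P.~Br\"and\'en, ``Polynomials with the half-plane property and matroid theory,'' \emph{Advances in Mathematics}, vol.~216, 2007.

\bibitem{AV22} A.~Al~Ahmadieh and C.~Vinzant, ``Determinantal representations and the image of the principal minor map,'' arXiv:2205.05267, 2022.

\end{thebibliography}

\end{document}
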